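# Bounding the cancellation among the atoms of pointwise shared information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shared-exclusion measure of Makkeh, Gutknecht, and Wibral splits the information that $n$ sources carry about a target into doubly exponentially many atoms of both signs. We ask how much larger than the whole these parts can be. For arbitrary finite alphabets, we prove that the absolute values of the averaged atoms sum to at most $\frac{2\pi^2}{3}(2^n-1)$ times the mutual information, and that no factor below $2^n-1$ suffices. The related measure of Finn and Lizier admits no finite factor, even for two binary sources. We then show that the exponent cannot be improved by any decomposition that is invariant under relabeling the target, obeys the target chain rule, and splits the source entropy into nonnegative atoms. In this class the shared-exclusion measure is optimal up to $O(\sqrt n)$. It is optimal up to an absolute constant on distributions in which any $k+1$ sources carry all the information, for $1\le k\le n/3$. As a consequence of the upper bound, the whole decomposition is asymptotically continuous, uniformly in the source alphabets.

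## I. Introduction

If the parts of a decomposition may be negative, how much larger than the whole can they become? Can a target that is almost independent of the sources still have large shared, unique, or synergistic information? Is the answer governed by the alphabets, by the number of parts, or by something smaller? And could a different measure do better? We study these questions for the partial information decomposition (PID) based on shared exclusions.

Williams and Beer [1] arranged the parts, called atoms, on a lattice of antichains. Finn and Lizier [2] defined atoms for individual realizations, each as the difference of an informative and a misinformative component. Makkeh, Gutknecht, and Wibral [3] modified this construction to obtain the differentiable measure $i_\cap^{\rm sx}$. Both pointwise measures obey the target chain rule proposed in [4], and both have negative atoms. This cannot be avoided. Strengthening a result of [2], Matthias et al. [5] proved that the chain rule, re-encoding invariance, and nonnegativity are incompatible. Gutknecht [6] found a similar obstruction for a source chain rule. A survey of such results is given in [7].

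These results concern the sign of the atoms, but applications also depend on their size. For example, Ehrlich et al. [8] divide the shared-exclusion atoms by the mutual information and use the quotients as weights. From [3] one can deduce that the absolute values of the atoms sum to at most $H(S)+H(S\mid T)$. That bound grows with the source alphabets and does not vanish with the mutual information. We know of no earlier bound on the quotients.

We determine the largest possible total of their absolute values up to an absolute constant. It is $\Theta(2^n)$, although the number of atoms is doubly exponential in $n$. We also prove that a total of order $2^n/\sqrt n$ is forced by three structural properties of the measure.

Section II defines the cancellation ratio, and Section III bounds it for shared exclusions. Section IV gives the lower bound for other decompositions. Section V discusses consequences and the remaining gaps, and Section VI contains three examples. The longer proofs are in the appendices.

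## II. Definition of the cancellation ratio

Let $S=(S_1,\dots,S_n)$ and $T$ be random variables with finite alphabets. For $a\subseteq[n]$ write $S_a=(S_i)_{i\in a}$, with $S_\emptyset$ constant. Let $\mathscr A$ be the set of nonempty antichains of nonempty subsets of $[n]$. For $\alpha\in\mathscr A$, let $U_\alpha$ be the family of all sets that contain a member of $\alpha$. The redundancy lattice is ordered by
$$\beta\preceq\alpha\iff U_\beta\supseteq U_\alpha .$$

A *PID* assigns to every joint distribution a vector $\Pi(T)=(\Pi(T:\alpha))_{\alpha\in\mathscr A}$ such that
$$\sum_{\alpha\preceq\{a\}}\Pi(T:\alpha)=I(T:S_a)\qquad\text{for all }a\neq\emptyset. \tag{1}$$
The conditional decomposition $\Pi(T\mid Z)$ is obtained by applying the same rule to the distribution given $Z=z$ and averaging over $z$.

For a realization $(t,s)$, let $W_\alpha(s)$ be the set of all $s'$ with $s'_a=s_a$ for at least one $a\in\alpha$. The measure of [3] is
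$$i_\cap^{\rm sx}(t:\alpha)=\log_2\frac1{p(W_\alpha(s))}-\log_2\frac1{p(W_\alpha(s)\mid t)} . \tag{2}$$
Its average over $(t,s)$ is $I^{\rm sx}_\cap(T:\alpha)$, and its averaged atoms are defined by
$$I^{\rm sx}_\cap(T:\alpha)=\sum_{\beta\preceq\alpha}\Pi^{\rm sx}(T:\beta).$$

We measure the size of a decomposition by
$$\|\Pi(T)\|=\sum_{\alpha\in\mathscr A}|\Pi(T:\alpha)| .$$
This equals $I(T:S)$ plus twice the total magnitude of the negative atoms. The *cancellation ratio* $K_n(\Pi)$ is the least constant $K$ such that
$$\|\Pi(T)\|\le K\,I(T:S) \tag{3}$$
for all distributions on all finite alphabets. It is infinite if there is no such constant, and it equals $1$ exactly when the atoms are always nonnegative.

We define $K_{n,k}(\Pi)$ in the same way, but require (3) only for distributions with $I(T:S\mid S_a)=0$ whenever $|a|>k$. In these distributions any $k+1$ sources carry all the information about the target. Thus $K_{n,k}\le K_{n,n-1}=K_n$.

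## III. Cancellation among the shared-exclusion atoms

Our first result bounds all atoms together by classical information quantities.

**Theorem III.1.** *For every joint distribution on finite alphabets,*
$$\sum_{\alpha\in\mathscr A}|\Pi^{\rm sx}(T:\alpha)|\;\le\;\frac{2\pi^2}{3}\sum_{a\subsetneq[n]}I(T:S\mid S_a). \tag{4}$$

The right side has one term for each proper subset of the sources, including the empty set. That term is the information which the subset lacks.

The proof, given in Appendix A, rests on differentiability. By (2), each atom is the gap in Jensen's inequality for some function of the source distribution. The same is true of $I(T:S\mid S_a)$, with the function $H(S\mid S_a)$. It therefore suffices to compare second derivatives. To do this for all atoms at once, we write them as integrals of probabilities that are log-concave in the source distribution.

**Theorem III.2.** *For all $n\ge1$ and $0\le k\le n-1$,*
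$$2^n-1\le K_n(\Pi^{\rm sx})\le\frac{2\pi^2}3(2^n-1),\qquad K_{n,k}(\Pi^{\rm sx})\le\frac{2\pi^2}{3}\sum_{j=0}^k\binom nj .$$

The upper bounds follow from (4) because $I(T:S\mid S_a)\le I(T:S)$. The lower bound is proved in Section VI A.

For a single shared information term, only the collections that occur in it are needed.

**Proposition III.1.** *For every $\alpha\in\mathscr A$,*
$$0\le I(T:S)-I^{\rm sx}_\cap(T:\alpha)\le2\sum_{a\in\alpha}I(T:S\mid S_a).$$
*In particular, $I^{\rm sx}_\cap(T:\alpha)\ge-(2|\alpha|-1)\,I(T:S)$.*

## IV. Cancellation in other decompositions

An exponential ratio might look like a defect of the particular formula (2). We now show that nearly the same ratio follows from three general properties.

**Axiom IV.1 (Relabeling).** $\Pi(T)=\Pi(T')$ whenever $T$ and $T'$ determine each other.

**Axiom IV.2 (Target chain rule).** $\Pi(T,T')=\Pi(T)+\Pi(T'\mid T)$.

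**Axiom IV.3 (Nonnegative entropy atoms).** $\Pi(S:\alpha)\ge0$ for all $\alpha\in\mathscr A$.

The last axiom concerns only the target $T=S$, for which the PID decomposes $H(S)$. For the measures of [2] and [3], the misinformative atoms vanish for this target and the informative atoms are nonnegative. Both measures satisfy all three axioms. We do not assume that a PID is pointwise or continuous.

**Theorem IV.1.** *Let $\Pi$ satisfy Axioms IV.1–IV.3, let $1\le k\le n-1$, and let $\varepsilon>0$. There is a distribution on finite alphabets in which $T$ is a fair bit, any $k+1$ sources determine $T$, and*
$$\|\Pi(T)\|\ge\frac12\left[\binom nk+1\right]-\varepsilon\quad\text{bits}.$$
*Consequently, $K_{n,k}(\Pi)\ge\frac12\left[\binom nk+1\right]$.*

The proof is in Appendix B. We construct sources for which the conditional entropies $H(S\mid S_a)$, $|a|=k$, lie on widely separated scales. Axiom IV.3 then forces each scale onto its own set of atoms. We show that revealing a single bit can lower any prescribed subset of these entropies without leaving our family of sources, up to a negligible error. By the chain rule, the atoms of that bit must account for the changes on all scales.

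**Corollary IV.1.** *Let $n\ge2$ and let $\Pi$ satisfy Axioms IV.1–IV.3. Then*
$$K_n(\Pi^{\rm sx})\le O(\sqrt n)\,K_n(\Pi),$$
*with an absolute implied constant. For $1\le k\le n/3$,*
$$K_{n,k}(\Pi^{\rm sx})\le27\,K_{n,k}(\Pi).$$

*Proof.* For the first claim, take $k=\lfloor n/2\rfloor$, so that $\binom nk=\Theta(2^n/\sqrt n)$. For the second, note that $\binom n{j-1}\le\frac12\binom nj$ when $j\le n/3$. Hence $\sum_{j\le k}\binom nj\le2\binom nk$, and the bounds of Theorems III.2 and IV.1 differ by a factor of at most $8\pi^2/3<27$. ∎

## V. Discussion

### A. Direct consequences of the upper bound

Together with the chain rule, a finite cancellation ratio controls how much the decomposition can change. Let $c_n=\frac{2\pi^2}3(2^n-1)$, and let $h$ be the binary entropy. A subscript indicates the distribution at which the atoms are evaluated.

**Corollary V.1.**

*(i) For every finite random variable $Z$,*
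$$\|\Pi^{\rm sx}(T)-\Pi^{\rm sx}(T\mid Z)\|\le2c_n\,I(Z:T,S).$$

*(ii) If $P$ and $Q$ have total variation distance $\varepsilon$ and the target alphabet is $\mathcal A_T$, then*
$$\|\Pi_P^{\rm sx}(T)-\Pi_Q^{\rm sx}(T)\|\le2c_n\Big[\varepsilon\log_2|\mathcal A_T|+2(1+\varepsilon)\,h\Big(\frac\varepsilon{1+\varepsilon}\Big)\Big].$$

*(iii) If $P$ has $A$ support points and $\hat P$ is the empirical distribution of $N$ independent samples, then*
$$\|\mathbb E\,\Pi^{\rm sx}_{\hat P}(T)-\Pi^{\rm sx}_P(T)\|\le2c_n\log_2\Big(1+\frac{A-1}N\Big).$$

Part (ii) is asymptotic continuity. Rauh et al. [9] record this property for the two-source BROJA decomposition and ask which other decompositions have it. The shared-exclusion decomposition has it for every fixed number of sources, with no dependence on the source alphabets. Part (iii) bounds the plug-in bias summed over the entire lattice.

### B. The role of differentiability

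Differentiability was sought in [3] mainly for gradient-based learning, but it also matters for the size of the atoms. Near independence, the mutual information is quadratic in the strength of the dependence. So is the Jensen gap of a smooth function, whereas a kink can give a linear gap. Section VI B shows that this happens for the measure of [2]. Smoothness alone gives bounds only for fixed alphabets and away from the boundary of the simplex. Theorem III.1 needs neither restriction.

### C. Remaining gaps

We have not determined the optimal constant in Theorem III.2. We also do not know whether the factor $\sqrt n$ in Corollary IV.1 can be removed. The lower bounds in Theorems III.2 and IV.1 use large alphabets. For binary sources, Section VI C shows that the shared-exclusion ratio is still exponential, but does not determine the exponent.

## VI. Examples

### A. Probability distribution NoiseSources

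This example proves the lower bound in Theorem III.2. Let the sources be independent, let $S_i$ consist of $2^{i-1}r$ fair bits, and let $T$ be the first bit of $S_1$. Then $I(T:S)=1$ bit, and all other sources are pure noise.

Put $\nu(a)=\sum_{i\in a}2^{i-1}$. For every realization, $p(s_a)=2^{-r\nu(a)}$. Conditioning on $t$ doubles this probability if $\nu(a)$ is odd and leaves it unchanged otherwise. Since $\nu$ is injective, both probabilities in (2) are dominated as $r\to\infty$ by the member of $\alpha$ that attains $\nu(\alpha):=\min_{a\in\alpha}\nu(a)$. Therefore
$$I_\cap^{\rm sx}(T:\alpha)\longrightarrow\mathbf 1\{\nu(\alpha)\text{ is odd}\}=\sum_{j=1}^{\nu(\alpha)}(-1)^{j-1}.$$

For $1\le j\le2^n-1$, define $\gamma_j\in\mathscr A$ by $U_{\gamma_j}=\{a:\nu(a)\ge j\}$. Then $\gamma_j\preceq\alpha$ exactly when $j\le\nu(\alpha)$. By uniqueness of Möbius inversion, $\Pi^{\rm sx}(T:\gamma_j)\to(-1)^{j-1}$, and all other atoms tend to zero. Hence $\|\Pi^{\rm sx}(T)\|\to2^n-1$.

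### B. Probability distribution WeakCopy

Let the sources be $n\ge2$ independent fair bits. Let $T$ be $S_1$, flipped independently with probability $(1-\varepsilon)/2$. The bottom atom of Finn and Lizier [2] is the average of
$$\min_i\log_2\frac1{p(s_i)}-\min_i\log_2\frac1{p(s_i\mid t)} .$$
This expression equals $\log_2(1+\varepsilon)$ if $s_1=t$ and zero otherwise. The atom is therefore $\frac{1+\varepsilon}2\log_2(1+\varepsilon)=\Theta(\varepsilon)$, while $I(T:S)=\Theta(\varepsilon^2)$. The cancellation ratio of that measure is infinite.

### C. Probability distribution RareEvent

Let $n$ be large and put $\ell=\lfloor(4/3)^{n/3}\rfloor$. Choose $a_1,\dots,a_\ell\subseteq[n]$ such that
$$a_i\cap a_j\ne a_i\cap a_{j'}\qquad\text{for all $i$ and all }j\ne j'.$$
Such sets exist, because independent uniformly random sets violate each of these fewer than $\ell^3$ conditions with probability $(3/4)^n$. The case $j=i$ shows that they form an antichain $\alpha$.

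Let $S\in\{0,1\}^n$ be uniform on the all-ones word and the $\ell$ indicator words of the $a_j$. Let $T$ indicate the all-ones word. If $s$ is that word, $W_\alpha(s)$ contains the whole support. Otherwise, its only points in the support are $s$ and the all-ones word. Hence
$$I_\cap^{\rm sx}(T:\alpha)=-\frac\ell{\ell+1}\log_2\frac{2\ell}{\ell+1},\qquad I(T:S)=h\Big(\frac1{\ell+1}\Big).$$
Thus binary sources can share almost one bit of misinformation about a target about which they carry exponentially little information.

## Appendix A: Proofs of the upper bounds

In Sections A 1–A 3 we use natural logarithms, which does not affect the inequalities to be proved.

### 1. An integral formula for the informative atoms

Let $m=(m_a)_{a\subseteq[n]}$ be positive numbers. Write $m(U)=\sum_{a\in U}m_a$ and $M_a=\sum_{b\supseteq a}m_b$. Define $\varphi_\alpha(m)$ by Möbius inversion of
$$\sum_{\beta\preceq\alpha}\varphi_\beta(m)=\ln\frac{M_\emptyset}{m(U_\alpha)} .$$
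We use Frullani's classical integral for the logarithm. See [10] for its use in information theory, and [11] for related sign properties of alternating sums of logarithms.

For $\tau>0$, mark each $a\subseteq[n]$ independently with probability $1-e^{-\tau m_a}$. Let $\mathcal U_\tau$ be the family of sets that are contained in no marked set. It is an *up-set*, that is, it is closed under taking supersets. It may be empty or the full power set.

For an up-set $U$, let $\partial U$ consist of the maximal sets outside $U$. We have $\mathcal U_\tau=U$ exactly when no member of $U$ is marked and every member of $\partial U$ is marked. Hence
$$w_U:=\Pr(\mathcal U_\tau=U)=e^{-\tau m(U)}\prod_{a\in\partial U}(1-e^{-\tau m_a}). \tag{A1}$$

**Lemma A.1.** $\displaystyle\varphi_\alpha(m)=\int_0^\infty w_{U_\alpha}\,\frac{d\tau}\tau$.

*Proof.* The $U_\beta$ with $\beta\preceq\alpha$ are all the up-sets containing $U_\alpha$, except the full power set. Thus
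$$\sum_{\beta\preceq\alpha}w_{U_\beta}=e^{-\tau m(U_\alpha)}-e^{-\tau M_\emptyset}.$$
The integral of the right side against $d\tau/\tau$ is $\ln(M_\emptyset/m(U_\alpha))$. Uniqueness of Möbius inversion gives the claim. ∎

### 2. A bound on all second derivatives

**Lemma A.2.** *For every real vector $u=(u_a)_{a\subseteq[n]}$,*
$$\sum_{\alpha\in\mathscr A}\big|D^2\varphi_\alpha(m)[u,u]\big|\le\frac{\pi^2}3\sum_{a\subseteq[n]}\frac{u_a^2}{m_aM_a}.$$

*Proof.* Fix $\tau$, and let primes denote derivatives along $u$. By (A1),
$$-(\ln w_U)''=\sum_{a\in\partial U}\frac{\tau^2u_a^2\,e^{-\tau m_a}}{(1-e^{-\tau m_a})^2}\ge0 .$$
Since $w_U''=w_U(\ln w_U)''+(w_U')^2/w_U$, the negative part of $w_U''$ is at most $-w_U(\ln w_U)''$. The $w_U$ sum to one over all up-sets, so the $w_U''$ sum to zero. Consequently,
$$\sum_U|w_U''|\le-2\sum_Uw_U(\ln w_U)''=2\sum_a\frac{\tau^2u_a^2\,e^{-\tau m_a}}{(1-e^{-\tau m_a})^2}\Pr(a\in\partial\mathcal U_\tau).$$

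A set $a$ lies in $\partial\mathcal U_\tau$ exactly when it is marked and none of its proper supersets is. This has probability $(1-e^{-\tau m_a})e^{-\tau(M_a-m_a)}$. Therefore
$$\sum_U|w_U''|\le2\sum_a\frac{\tau^2u_a^2\,e^{-\tau M_a}}{1-e^{-\tau m_a}}\le2\sum_a\frac{M_a}{m_a}\,\frac{\tau^2u_a^2}{e^{\tau M_a}-1},$$
where the last step uses $m_a\le M_a$ and the fact that $y/(1-e^{-y})$ is increasing.

Now integrate against $d\tau/\tau$, using Lemma A.1 and
$$\int_0^\infty\frac{\tau\,d\tau}{e^{\tau M_a}-1}=\frac{\pi^2}{6M_a^2}.$$
Differentiation under the integral is allowed because each $w_{U_\alpha}$ is a finite signed sum of terms $e^{-\tau\lambda}$, with $\lambda$ linear in $m$ and $\lambda\ge m_{[n]}>0$. ∎

### 3. Comparison with conditional entropies

By adding unused letters, we may assume that every source alphabet has at least two letters. For a strictly positive function $q$ on the joint source alphabet, put
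$$A(s,s')=\{i:s_i=s_i'\},\qquad m_a^s=\sum_{s':\,A(s,s')=a}q(s').$$
All $m_a^s$ are positive. The corresponding $M_a$ is the marginal $q(s_a)$, and $m^s(U_\alpha)=q(W_\alpha(s))$. Define
$$G_\alpha(q)=\sum_sq(s)\,\varphi_\alpha(m^s),\qquad H_a(q)=\sum_sq(s)\ln\frac{q(s_a)}{q(s)},\qquad R_\alpha(q)=\sum_sq(s)\ln\frac{q(W_\alpha(s))}{q(s)} .$$

On probability vectors, these functions are linear combinations of terms $q(s)\ln q(W)$ with $s\in W$. They therefore extend continuously to the closed simplex, where terms with $q(s)=0$ are omitted. For a function $F$ on the simplex, write
$$J(F)=F(p_S)-\sum_tp(t)\,F(p_{S\mid t}).$$
Then $J(F)\ge0$ if $F$ is concave, and (2) gives
$$J(G_\alpha)=\Pi^{\rm sx}(T:\alpha),\quad J(H_a)=I(T:S\mid S_a),\quad J(R_\alpha)=I(T:S)-I_\cap^{\rm sx}(T:\alpha). \tag{A2}$$

Fix a positive probability vector $q$ and a direction $v$, and write $v(s)=q(s)f(s)$. Primes now denote derivatives at $q$ along $v$.

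Each summand of $G_\alpha$, $H_a$, and $R_\alpha$ is homogeneous of degree one in $q$, so its Hessian annihilates $q$. In the summand indexed by $s$, we may therefore replace $v$ by
$$v^s=v-f(s)\,q,\qquad v^s(s')=q(s')\big(f(s')-f(s)\big). \tag{A3}$$
Along this direction the factor $q(s)$ is constant. Applying this observation to $H_a$ gives
$$-H_a''=\sum_sq(s)\big(\mathbb E_q[f\mid s_a]-f(s)\big)^2=\frac12\sum_{s,s':\,s_a=s_a'}\frac{q(s)q(s')}{q(s_a)}\big(f(s')-f(s)\big)^2. \tag{A4}$$

*Proof of Theorem III.1.* The direction $v^s$ changes $m_a^s$ at the rate
$$u_a^s=\sum_{s':\,A(s,s')=a}q(s')\big(f(s')-f(s)\big).$$
Hence $G_\alpha''=\sum_sq(s)\,D^2\varphi_\alpha(m^s)[u^s,u^s]$. We have $u^s_{[n]}=0$. For the other sets $a$, the Cauchy–Schwarz inequality gives
$$\frac{(u_a^s)^2}{m_a^s}\le\sum_{s':\,A(s,s')=a}q(s')\big(f(s')-f(s)\big)^2\le\sum_{s':\,s_a'=s_a}q(s')\big(f(s')-f(s)\big)^2 .$$
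Lemma A.2 and (A4) now yield
$$\sum_\alpha|G_\alpha''|\le\frac{\pi^2}3\sum_{a\subsetneq[n]}\sum_s\frac{q(s)}{q(s_a)}\,\frac{(u_a^s)^2}{m_a^s}\le-\frac{2\pi^2}3\sum_{a\subsetneq[n]}H_a'' .$$

Thus, for every choice of signs $\sigma_\alpha\in\{\pm1\}$, the function
$$\frac{2\pi^2}3\sum_{a\subsetneq[n]}H_a-\sum_\alpha\sigma_\alpha G_\alpha$$
is concave on the open simplex. By continuity, it is concave on the closed simplex. Apply $J$, use (A2), and choose $\sigma_\alpha$ to be the sign of $\Pi^{\rm sx}(T:\alpha)$. ∎

*Proof of Proposition III.1.* By (A3),
$$-R_\alpha''=\sum_sq(s)\big(\mathbb E_q[f\mid W_\alpha(s)]-f(s)\big)^2\ge0 .$$
By Jensen's inequality, the square is at most
$$\sum_{s'\in W_\alpha(s)}\frac{q(s')\big(f(s')-f(s)\big)^2}{q(W_\alpha(s))}\le\sum_{a\in\alpha}\ \sum_{s':\,s_a'=s_a}\frac{q(s')\big(f(s')-f(s)\big)^2}{q(s_a)} .$$
By (A4), both $R_\alpha$ and $2\sum_{a\in\alpha}H_a-R_\alpha$ are concave. Apply $J$ and (A2). ∎

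### 4. Proof of Corollary V.1

We omit the superscript sx.

(i) Applying the chain rule in both orders gives
$$\Pi(T)-\Pi(T\mid Z)=\Pi(Z)-\Pi(Z\mid T).$$
By Theorem III.2, the norm of the right side is at most $c_n[I(Z:S)+I(Z:S\mid T)]\le2c_nI(Z:T,S)$.

(ii) We use the mixing argument of Alicki and Fannes [12] and Winter [13]. Assume $\varepsilon>0$, and put $P'=(Q-P)_+/\varepsilon$ and $Q'=(P-Q)_+/\varepsilon$. These are probability distributions, and so is
$$R=\frac{P+\varepsilon P'}{1+\varepsilon}=\frac{Q+\varepsilon Q'}{1+\varepsilon}.$$
Apply (i) to $R$, with $Z$ indicating the component of the first mixture. This gives
$$\|(1+\varepsilon)\Pi_R-\Pi_P-\varepsilon\Pi_{P'}\|\le2c_n(1+\varepsilon)\,h\Big(\frac\varepsilon{1+\varepsilon}\Big).$$
The same bound holds with $Q,Q'$ in place of $P,P'$. Subtract, and use $\|\Pi_{P'}\|,\|\Pi_{Q'}\|\le c_n\log_2|\mathcal A_T|$.

(iii) Let $Z$ be the sample, and let $(T,S)$ be a uniformly chosen member of it. Then $(T,S)$ has law $P$, and $\Pi(T\mid Z)=\mathbb E\,\Pi_{\hat P}(T)$. As in Paninski's bound on the entropy bias [14],
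$$I(Z:T,S)=\mathbb E\,D(\hat P\|P)\le\log_2\big(1+\mathbb E\,\chi^2(\hat P\|P)\big)=\log_2\Big(1+\frac{A-1}N\Big).$$
Now apply (i). ∎

## Appendix B: Proof of the general lower bound

The sources below are random linear secret sharing schemes. Secret sharing was previously used to study PID by Rauh [15].

Let $K$ be the supremum of $\|\Pi(T)\|$ over distributions in which $T$ is a fair bit determined by any $k+1$ sources. Put $d=\binom nk$. We must show that $K\ge(d+1)/2$, and we may assume that $K$ is finite.

### 1. Random affine sources

Let $V=(\mathbb F_2^r)^n$. Its elements are *words* with $n$ blocks. For an affine subspace $C\subseteq V$, let $S$ be uniform on $C$, let $S_i$ be its $i$th block, and put $\mathbf H(C)=\Pi(S)$. By Axiom IV.3 and (1),
$$\mathbf H(C)\ge0,\qquad\|\mathbf H(C)\|=\dim C\le nr. \tag{B1}$$

Suppose that any $k+1$ blocks determine a point of $C$, and that $C$ is split into two parallel halves $C_0$ and $C_1$. Let $T$ indicate the half containing $S$. Axioms IV.1 and IV.2 give $\Pi(S)=\Pi(T)+\Pi(S\mid T)$. Hence
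$$\big\|\mathbf H(C)-\tfrac12\mathbf H(C_0)-\tfrac12\mathbf H(C_1)\big\|=\|\Pi(T)\|\le K. \tag{B2}$$

List the $k$-element subsets of $[n]$ as $a_1,\dots,a_d$. A *free word* is a uniformly random element of $V$. A *word of type $j$* is uniformly random among the words that vanish on the blocks in $a_j$.

For $x\in\mathbb Z_{\ge0}^d$, write $|x|=\sum_jx_j$. Take $x_j$ words of type $j$ for each $j$, together with $N-|x|$ free words, and call these $N$ words the *generators*. Let $C(x,N)$ be their span, translated by one further free word. All words are independent.

From now on $N=kr-\lfloor\sqrt r\rfloor$. Asymptotic notation refers to $r\to\infty$, with $n$ fixed and $x$ in a fixed finite set. Define
$$\Phi(x)=\mathbb E\,\mathbf H(C(x,N)),\qquad\Psi(x)=\mathbb E\,\mathbf H(C(x,N-1)).$$
For $B\subseteq\mathscr A$, write $\Phi(x)[B]$ for the sum of the coordinates in $B$. Let $E_j=\{\alpha:\alpha\not\preceq\{a_j\}\}$.

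**Lemma B.1.** *With probability $1-o(1/r)$, the generators of $C(x,N)$ are linearly independent on every set of $k+1$ blocks. Moreover,*
$$\Phi(x)[\mathscr A]=N+o(1),\qquad\Phi(x)[E_j]=x_j+o(1).$$

*Proof.* Consider either all generators restricted to $k+1$ given blocks, or the generators not of type $j$ restricted to $a_j$. Reveal the typed words first. Each has at least one uniformly random block among those considered, and has $O(1)$ predecessors. It therefore lies in their span with probability $O(2^{-r})$.

The restricted free words are uniform in a space of dimension at least $kr$. The probability that any of them lies in the span of its predecessors is at most $2^{N-kr}$. By a union bound, all these families are independent with probability $1-O(2^{-\sqrt r})$.

On this event, $H(S)=N$ and $H(S_{a_j})=N-x_j$. By (1), the atoms in $E_j$ then sum to $x_j$. By (B1), the complementary event affects the expectations by $o(1)$. ∎

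### 2. Revealing one bit

The next lemma says that differences of typed words can be hidden among free words. Its proof compares a planted with a uniform ensemble, a standard device for random constraint problems [16].

**Lemma B.2.** *Let $F\subseteq[d]$ have $g+1\ge1$ elements, and let $z=(z_j)_{j\in F}$ be independent words, with $z_j$ of type $j$. Let $D$ be the span of their differences, and let $M=kr+O(\sqrt r)$. Then the following random subspaces have laws at total variation distance $o(1/r)$:*

* *the span of $D$ and $M-g$ further free words;*
* *the span of $M$ free words.*

*Proof.* Put $\rho=nr-M=(n-k)r+O(\sqrt r)$. We first show that
$$\eta:=\sum_{e=1}^g2^{\rho e}\Pr(\dim D=g-e)\le2^{-r+O(\sqrt r)} . \tag{B3}$$

If $\dim D=g-e$, there is an $e$-dimensional space $\Lambda\subseteq\mathbb F_2^F$ of even-weight vectors such that $\sum_jc_jz_j=0$ for all $c\in\Lambda$. Fix such a space. Let $F_i=\{j\in F:i\notin a_j\}$, and let $e_i$ be the dimension of the projection of $\Lambda$ to the coordinates in $F_i$. The relations in $\Lambda$ hold with probability $2^{-r\sum_ie_i}$.

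Take a reduced echelon basis of $\Lambda$. Then $e_i$ is at least the number of pivots in $F_i$. Every pivot lies in exactly $n-k$ of the sets $F_i$, so these lower bounds sum to $(n-k)e$.

At least one of the bounds is strict. To see this, take a basis vector $c$ with pivot $j$. Its weight is even, so it has another nonzero coordinate $j'$. Choose $i\in a_j\setminus a_{j'}$. Then $j'\in F_i$ and $j\notin F_i$. The projection of $c$ to $F_i$ is thus nonzero and vanishes at every pivot in $F_i$. It is therefore independent of the projections of the basis vectors with those pivots.

We conclude that $\sum_ie_i\ge(n-k)e+1$. There are only $O(1)$ possible spaces $\Lambda$, and (B3) follows.

Next, let $\Gamma$ be a uniform $\rho\times nr$ binary matrix independent of $z$, and let $\mathcal E$ be the event $\Gamma D=0$. Consider two laws for $(z,\Gamma)$, with densities taken relative to this product law.

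* Under $\mu_1$, draw $z$, and then draw $\Gamma$ uniformly subject to $\mathcal E$. The density is $2^{\rho\dim D}\mathbf 1_{\mathcal E}$.
* Under $\mu_2$, draw $\Gamma$, and then draw $z$ uniformly subject to $\mathcal E$. Since $\mathcal E$ consists of $\rho g$ homogeneous linear equations in $z$, the density is at most $2^{\rho g}\mathbf 1_{\mathcal E}$.

Thus $\mu_2\le\mu_1$ wherever $\dim D=g$. Their total variation distance is therefore at most
$$\mu_2(\dim D<g)\le\sum_{e=1}^g2^{\rho g}\,2^{-\rho(g-e)}\Pr(\dim D=g-e)=\eta .$$

It remains to identify the law of $\ker\Gamma$. Under $\mu_2$, the matrix $\Gamma$ is uniform. Given that it has full rank, its kernel is a uniform $M$-dimensional subspace. So is the span of $M$ free words, given that they are independent.

Under $\mu_1$, fix $z$ with $\dim D=g$, which excludes an event of probability at most $\eta$. Then $\Gamma$ is a uniform linear map on $V/D$. Given that it has full rank, its kernel in $V$ is a uniform $M$-dimensional subspace containing $D$. So is the span of $D$ and $M-g$ free words, given that they are independent modulo $D$.

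Each of these rank conditions fails with probability at most $2^{g-M}+2^{-\rho}$. Since $1\le k\le n-1$, all errors are exponentially small in $r$. ∎

**Lemma B.3.** *For every $\xi\in\{0,1\}^d$,*
$$\|\Phi(x+\xi)-\Psi(x)\|\le K+o(1).$$

*Proof.* Let $F=\{j:\xi_j=1\}$. We define two affine subspaces $C_0,C_1$ of $C(x+\xi,N)$.

If $F$ is empty, fix the coefficient of one free generator to be $0$ or $1$. Each resulting subspace has exactly the law of $C(x,N-1)$, because the translation is uniform and independent of the generators.

If $F$ is nonempty, select one generator $z_j$ of each type $j\in F$, and fix the sum of their coefficients to be $0$ or $1$. Each resulting subspace is a uniform translate of the span of the remaining typed words, the differences of the $z_j$, and $N-|x|-|F|$ free words. Apply Lemma B.2 with $M=N-1-|x|$. It shows that the law of each subspace is within $o(1/r)$ of the law of $C(x,N-1)$.

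In both cases, (B1) gives $\mathbb E\,\mathbf H(C_b)=\Psi(x)+o(1)$ for $b=0,1$. By Lemma B.1, inequality (B2) applies with probability $1-o(1/r)$. Take expectations, using (B1) on the exceptional event. ∎

### 3. Separation of scales

*Proof of Theorem IV.1.* Partition $\mathscr A$ into the sets
$$B_j=E_j\setminus\bigcup_{i>j}E_i\quad(1\le j\le d),\qquad B_0=\mathscr A\setminus\bigcup_iE_i .$$
Since $\Phi(y)\ge0$, Lemma B.1 implies, up to errors $o(1)$,
$$y_j-\sum_{i>j}y_i\le\Phi(y)[B_j]\le y_j\quad(1\le j\le d),\qquad N-|y|\le\Phi(y)[B_0]\le N-y_1 . \tag{B4}$$

Fix an integer $L\ge3$ and put $L_j=L^{d+1-j}$. Then $\sum_{i>j}L_i\le L_j/(L-1)$. Let $X_j$ be uniform on $\{0,\dots,L_j-1\}$ and let $\xi_j$ be a fair bit, all independently. Put $Y=X+\xi$. Define the signs $\sigma_j=2\xi_j-1$ for $1\le j\le d$, and $\sigma_0=-\sigma_1$.

The $B_j$ are disjoint, so Lemma B.3 gives
$$\sum_{j=0}^d\sigma_j\big(\Phi(Y)[B_j]-\Psi(X)[B_j]\big)\le K+o(1).$$
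Each $\sigma_j$ has mean zero and is independent of $X$. Taking expectations therefore removes the terms containing $\Psi$:
$$\sum_{j=0}^d\mathbb E\big(\sigma_j\,\Phi(Y)[B_j]\big)\le K+o(1). \tag{B5}$$

For $j\ge1$, condition on all $Y_i$ with $i\ne j$, noting that $Y_i\le L_i$. Let $\phi(y)$ be the value of $\Phi(Y)[B_j]$ when $Y_j=y$. The conditional expectation of the $j$th term telescopes:
$$\frac1{2L_j}\sum_{y=0}^{L_j-1}\big(\phi(y+1)-\phi(y)\big)=\frac{\phi(L_j)-\phi(0)}{2L_j}\ge\frac12\Big(1-\frac1{L-1}\Big)-o(1),$$
where the inequality follows from (B4).

For $j=0$, telescope in the coordinate $Y_1$ instead. By (B4), $\Phi(Y)[B_0]$ decreases by at least $L_1-\sum_{i>1}L_i-o(1)$ as $Y_1$ goes from $0$ to $L_1$. Since $\sigma_0=-\sigma_1$, this term obeys the same lower bound.

Insert these $d+1$ bounds into (B5). Letting $r\to\infty$ and then $L\to\infty$ gives $K\ge(d+1)/2$. ∎
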